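\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\A}{\bm{A}}
\newcommand{\HH}{\bm{H}}
\newcommand{\M}{\bm{M}}
\newcommand{\X}{\bm{X}}
\newcommand{\I}{\bm{I}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Proof for Fitting ReLUs\\ via SGD and Quantized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the recovery of a planted Rectified Linear Unit (ReLU)
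from Gaussian inputs. Kalan, Soltanolkotabi and Avestimehr showed that
mini-batch stochastic gradient descent (SGD), started near the planted weights,
converges geometrically once the sample size is a constant multiple of the
dimension. We give a short, self-contained proof with the same initialization
radius, learning rate and convergence rate. We first write each sample gradient
as a positive semidefinite matrix applied to the current error. This reduces
the analysis to that of linear least squares and a single one-sided eigenvalue
bound, which we prove with one Chernoff bound and an ordinary net. A few more
lines give the corresponding theorem for quantized SGD.
\end{abstract}

\section{Introduction}

A single ReLU is one of the simplest models whose training loss is neither
convex nor smooth. Write $\sigma(z)=\max(0,z)$. For features $\x_i\in\R^d$ and
labels $y_i=\sigma(\ip{\x_i}{\w^*})$, the task is to recover $\w^*$ by solving
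\begin{equation}\label{loss}
\min_{\w\in\R^d}\ \mathcal L(\w):=\frac1n\sum_{i=1}^n\ell_i(\w),
\qquad \ell_i(\w)=\big(\sigma(\ip{\x_i}{\w})-y_i\big)^2 .
\end{equation}
Kalan, Soltanolkotabi and Avestimehr \cite{KSA} proved that mini-batch SGD does
this at a geometric rate, given a good initial point and $n\gtrsim d$ Gaussian
samples. The iterates depend on the data, so the analysis needs an estimate
that holds throughout a neighborhood of $\w^*$. The difficulty lies in the
samples that $\w$ and $\w^*$ activate differently, since this set changes
discontinuously with $\w$. In \cite{KSA} they are handled by importing the main
technical estimate of \cite{S17}. Do these samples have to be analyzed at all?
Can the uniform estimate be proved by elementary means, with no loss in the
stated radius and rate?

Our answers are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{KSA} without a separate estimate for
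the mismatched samples. It is enough to bound from below the covariance of the
samples on which the two ReLUs are both active. By symmetry, the same bound
supplies the upper estimate that we need.
\item We prove this bound directly. Cutting off with a \emph{minimum}, instead
of multiplying by a smoothed indicator, gives a function with a dimension-free
Lipschitz constant. A net of constant mesh then suffices.
\item We deduce the theorem of \cite{KSA} on quantized SGD (QSGD) with no
further concentration argument, even when each worker samples only from its own
data.
\end{itemize}

\section{Algorithms: SGD and QSGD}

We recall the two algorithms from \cite{KSA}. Throughout, $\|\cdot\|$ is the
Euclidean or operator norm, $\preceq$ is the semidefinite order, and
$\sgn(0)=0$.

\subsection{Mini-batch SGD}
The generalized gradient of $\ell_i$ is
\begin{equation}\label{grad}
\nabla\ell_i(\w)=\big(\sigma(\ip{\x_i}{\w})-y_i\big)
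\big(1+\sgn\ip{\x_i}{\w}\big)\x_i .
\end{equation}
Each iteration draws fresh indices $i_1,\dots,i_m$, independently and uniformly
from $\{1,\dots,n\}$, and sets
\begin{equation}\label{sgd}
\w_{t+1}=\w_t-\frac{\eta}{m}\sum_{j=1}^m\nabla\ell_{i_j}(\w_t).
\end{equation}

\subsection{Quantizing the gradients}
The quantizer $Q_s$ with $s$ levels \cite{QSGD} is defined as follows. Put
$Q_s(\bm 0)=\bm 0$. For $\vv\ne\bm 0$, let $z_j=s|v_j|/\|\vv\|$ and choose
$\xi_j\in\{\lfloor z_j\rfloor,\lfloor z_j\rfloor+1\}$ independently with
$\E\xi_j=z_j$. The $j$th entry of $Q_s(\vv)$ is $\|\vv\|\sgn(v_j)\xi_j/s$.

The data are split evenly among $K$ workers. Worker $k$ draws $m/K$ of its
samples uniformly with replacement and computes the average $\g_k$ of their
gradients at $\w_t$. The workers sample and quantize independently, and the
update is
\begin{equation}\label{qsgd}
\w_{t+1}=\w_t-\frac{\eta}{K}\sum_{k=1}^K Q_s(\g_k).
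\end{equation}

\section{Main results}

\subsection{SGD for fitting ReLUs}
Set $r=7/200$ and $B=\{\w:\|\w-\w^*\|\le r\|\w^*\|\}$. Let $\Omega_t$ be the
event that $\w_0,\dots,\w_t\in B$, and let $\Omega=\bigcap_t\Omega_t$. For the
numerical constants below one may take $c_0=3\cdot10^6$ and $\gamma=10^{-5}$.

\begin{theorem}\label{thm1}
Fix $\w^*\in\R^d$, draw $\x_1,\dots,\x_n$ independently from
$\mathcal N(\bm 0,\I)$, and put $y_i=\sigma(\ip{\x_i}{\w^*})$. Suppose that
\begin{itemize}
\item[(I)] $n\ge c_0d$;
\item[(II)] $\|\w_0-\w^*\|\le\sqrt{\delta_1}\,r\|\w^*\|$, where $0<\delta_1<1$.
\end{itemize}
For any mini-batch size $m\ge1$, define
\[
L=\frac{9d}{m}+\frac{25}{16},\qquad \rho=1-\frac{9}{16L},
\]
and run \eqref{sgd} with $\frac1{2L}\le\eta\le\frac3{2L}$. With probability at
least $1-ne^{-d/2}-3e^{-\gamma n}$ over the features, the following statements
hold, with $\PP$ and $\E$ referring to the randomness of the algorithm. First,
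$\PP(\Omega)\ge1-\delta_1$, and for every $t\ge0$,
\begin{equation}\label{rate}
\E\big[\|\w_t-\w^*\|^2\,1_{\Omega}\big]
\le\E\big[\|\w_t-\w^*\|^2\mid\Omega_t\big]
\le\rho^t\|\w_0-\w^*\|^2 .
\end{equation}
Second, if $\epsilon,\delta_2>0$ and
$t\ge\big(\log(1/\epsilon)+\log(1/\delta_2)\big)/(1-\rho)$, then
\begin{equation}\label{whp}
\PP\big(\|\w_t-\w^*\|^2\le\epsilon\|\w_0-\w^*\|^2\big)\ge1-\delta_1-\delta_2 .
\end{equation}
\end{theorem}

\begin{remark}
The choice $\eta=3/(4L)$ gives \cite[Theorem 3.1]{KSA}. That theorem assumes
$\delta_1\le1/2$, has $\log(2/\epsilon)$ in place of $\log(1/\epsilon)$, and
allows the larger failure probability
$2(n+2)e^{-\gamma d}+2(n+25)e^{-\gamma n}$ for the data.
\end{remark}

\begin{remark}
In \cite{KSA} the bound on the expected error is stated with a failure
probability that includes $\delta_1$. This term is the probability of leaving
$B$: what is proved in \cite[Section 6.1]{KSA} is $\PP(\Omega)\ge1-\delta_1$
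and $\E[\|\w_t-\w^*\|^2 1_{\Omega_t}]\le\rho^t\|\w_0-\w^*\|^2$.
Inequality \eqref{rate} makes the event explicit and is slightly stronger.
Neither proof bounds the error after the iterates have left $B$.
\end{remark}

\begin{remark}
The gradient displayed in \cite[Section 2.1]{KSA} is twice \eqref{grad},
whereas the proof there uses \eqref{grad}. Doubling the gradient amounts to
doubling $\eta$. Our range contains both $3/(4L)$ and $3/(2L)$, so both
conventions are covered.
\end{remark}

\begin{remark}
The good event for the features does not depend on $m$, $\eta$ or $\w_0$. In
particular, $\w_0$ may be computed from the same data.
\end{remark}

\subsection{Quantized SGD}
Quantization changes only the value of $L$.

\begin{theorem}\label{thm2}
With the data model and assumptions (I) and (II) of Theorem \ref{thm1}, define
\[
\omega=\min\Big(\frac{d}{s^2},\frac{\sqrt d}{s}\Big),\qquad
L_s=(1+\omega)L+\frac{25}{16},\qquad \alpha=1-\frac{9}{16L_s}.
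\]
If $\frac1{2L_s}\le\eta\le\frac3{2L_s}$, then the iterates \eqref{qsgd} satisfy
all conclusions of Theorem \ref{thm1} with $\alpha$ in place of $\rho$.
\end{theorem}

\begin{remark}
This is the rate of \cite[Theorem 3.2]{KSA}, whose proof leads to
$\eta=3/(4L_s)$. That proof treats each worker as sampling from the whole data
set. Ours applies to that scheme and also to the partitioned data of
\eqref{qsgd}, however few samples each worker holds.
\end{remark}

\section{Related work}

The proof in \cite{KSA} rests on the estimate
$\|\nabla\mathcal L(\w)-(\w-\w^*)\|\le\frac14\|\w-\w^*\|$ on $B$, due to
Soltanolkotabi \cite{S17}. It is obtained by splitting the left-hand side into
four terms, subdividing further, and applying Bernstein's inequality and
several variants of Gordon's escape theorem. That argument also accommodates
structural constraints on $\w^*$, which are not needed here. We do not use this
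estimate.

Our only uniform estimate, Lemma \ref{gram}, is a one-sided local form of the
weight distribution condition of Hand and Voroninski \cite{HV}. Daskalakis,
Rohatgi and Zampetakis \cite{DRZ} established the full condition for
$n\gtrsim d$, so our contribution to the lemma is its short proof. Both papers
multiply $\ip{\x_i}{\uu}^2$ by smoothed indicators. The resulting average has
Lipschitz constant of order $\sqrt d$, which \cite{DRZ} overcomes with a
concentration theorem based on random aspherical nets. For related estimates in
phase retrieval, Tan and Vershynin \cite{TV} use VC theory and chaining, while
Jeong and G\"unt\"urk \cite{JG} use a hyperplane tessellation theorem and two
truncated moment bounds. Our proof needs none of these tools. The general
device of a Lipschitz truncation followed by a net is standard \cite{CC}. The
closest precedent for our cutoff is that of Zhang, Zhou, Liang and Chi
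\cite{ZZLC}, who bound the contribution of mismatched signs along the error
direction. Ours has a separate test direction and so gives a matrix inequality.

The remaining ingredients are known, and we include their short proofs.
Yehudai and Shamir \cite{YS} use monotonicity to keep only the inputs that
activate both neurons, in an analysis of the population loss. Secant slopes
are used by Oymak and Soltanolkotabi \cite{OS} for strictly increasing
activations. The mini-batch calculation is the one for least squares
\cite{MBB}, and the variance bound for $Q_s$ is from \cite{QSGD}. Finally, to
keep the iterates in $B$ we use a condensed form of the drift argument of
\cite[Section 4]{JG}, in place of the supermartingale that \cite{KSA} adapts
from \cite{TV}.

\section{Proofs}

\subsection{Convergence analysis of SGD (Proof of Theorem \ref{thm1})}
\label{secsgd}
If $\w_0=\w^*$ the iterates never move. This covers the case $\w^*=\bm 0$, so
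by scaling we assume $\|\w^*\|=1$. Let $S_+(\w)$ be the set of indices for
which $\ip{\x_i}{\w}$ and $\ip{\x_i}{\w^*}$ are both positive, and $S_-(\w)$
the set for which both are negative. Define
\[
\Sig=\frac1n\sum_{i=1}^n\x_i\x_i^T,\qquad
\M_\pm(\w)=\frac1n\sum_{i\in S_\pm(\w)}\x_i\x_i^T .
\]
The following lemma is proved in Section \ref{secgram}.

\begin{lemma}\label{gram}
If $n\ge c_0d$, then with probability at least $1-3e^{-\gamma n}$ we have
$\Sig\preceq\frac98\I$ and $\M_\pm(\w)\succeq\frac38\I$ for all $\w\in B$.
\end{lemma}

Also, $\E e^{\|\x_i\|^2/4}=2^{d/2}$, so Markov's inequality gives
$\PP(\|\x_i\|^2>4d)\le2^{d/2}e^{-d}\le e^{-d/2}$. From now on we fix features
that satisfy the conclusion of the lemma and $\max_i\|\x_i\|^2\le4d$. This
event has the probability claimed in the theorem.

\medskip\noindent\emph{Reduction to least squares.}
Fix $\w\in B$ and let $\h=\w-\w^*$. Since $\sigma$ is nondecreasing and
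$1$-Lipschitz, $\sigma(\ip{\x_i}{\w})-y_i=\theta_i\ip{\x_i}{\h}$ for some
$\theta_i\in[0,1]$; take $\theta_i=1$ if $\ip{\x_i}{\h}=0$. Hence
\[
\nabla\ell_i(\w)=\A_i\h,\qquad \A_i=c_i\x_i\x_i^T,\qquad
c_i=\theta_i\big(1+\sgn\ip{\x_i}{\w}\big)\in[0,2].
\]
In particular $\bm 0\preceq\A_i\preceq8d\I$. We have $c_i=2$ on $S_+(\w)$ and
$c_i=0$ on $S_-(\w)$, so the average $\HH=\frac1n\sum_i\A_i$ obeys
\begin{equation}\label{sandwich}
\tfrac34\I\preceq2\M_+(\w)\preceq\HH\preceq2\Sig-2\M_-(\w)\preceq\tfrac32\I .
\end{equation}

\medskip\noindent\emph{One step.}
The mini-batch gradient $\g$ at $\w$ is an average of $m$ independent vectors
with mean $\HH\h$. Since $\|\A\h\|^2\le\|\A\|\,\h^T\A\h$ for any
$\A\succeq\bm 0$,
\begin{equation}\label{moment}
\E\|\g\|^2\le\|\HH\h\|^2+\frac1{mn}\sum_{i=1}^n\|\A_i\h\|^2
\le\Big(\|\HH\|+\frac{8d}{m}\Big)\h^T\HH\h\le L\,\h^T\HH\h .
\end{equation}
Our range of learning rates gives $\eta(2-\eta L)\ge3/(4L)$. With
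\eqref{sandwich}, this yields
\begin{equation}\label{step}
\E\|\h-\eta\g\|^2\le\|\h\|^2-\eta(2-\eta L)\,\h^T\HH\h\le\rho\|\h\|^2 .
\end{equation}

\medskip\noindent\emph{Iterating the bound.}
Let $V_t=\|\w_t-\w^*\|^2$. Inequality \eqref{step} applies to $\w_t$ on
$\Omega_t$, and $\Omega_{t+1}=\Omega_t\cap\{V_{t+1}\le r^2\}$. Therefore
\[
\E[V_{t+1}1_{\Omega_{t+1}}]+r^2\,\PP(\Omega_t\setminus\Omega_{t+1})
\le\E[V_{t+1}1_{\Omega_t}]\le\rho\,\E[V_t1_{\Omega_t}].
\]
Bounding $\rho$ by $1$ and summing over $t$ gives
$r^2\PP(\Omega^c)\le V_0\le\delta_1r^2$, as claimed. Next, discarding the
outcomes with $V_{t+1}>r^2$ can only lower the conditional mean of $V_{t+1}$,
so
\[
\E[V_{t+1}\mid\Omega_{t+1}]\le\E[V_{t+1}\mid\Omega_t]
\le\rho\,\E[V_t\mid\Omega_t].
\]
Induction and $\Omega\subseteq\Omega_t$ give \eqref{rate}. Finally, Markov's
inequality gives $\PP(V_t>\epsilon V_0)\le\delta_1+\rho^t/\epsilon$. Since
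$\rho^t\le e^{-(1-\rho)t}$, this proves \eqref{whp}. \qed

\subsubsection{Proof of Lemma \ref{gram}}\label{secgram}
We use two textbook facts. An $n\times d$ standard Gaussian matrix $\X$
satisfies $\PP(\|\X\|>\sqrt n+\sqrt d+\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$
\cite[Theorem II.13]{DS}. The unit sphere of $\R^d$ has an $\varepsilon$-net
with at most $(1+2/\varepsilon)^d$ points \cite[Lemma 5.2]{V}.

Let $\X$ have rows $\x_i^T$. Taking $\tau=0.05\sqrt n$ shows that, except with
probability $e^{-n/800}\le e^{-\gamma n}$, we have $\|\X\|\le1.06\sqrt n$ and
hence $\Sig\preceq\frac98\I$. For unit vectors $\uu,\vv$ define
\[
f_{\uu,\vv}(\x)=\min\Big\{|\ip{\x}{\uu}|,\
\sigma\big(r^{-1}\ip{\x}{\w^*}-|\ip{\x}{\vv}|\big)\Big\},\qquad
F(\uu,\vv)=\Big(\frac1n\sum_{i=1}^n f_{\uu,\vv}(\x_i)^2\Big)^{1/2}.
\]
Every $\w\in B$ equals $\w^*+a\vv$ with $0\le a\le r$ and $\|\vv\|=1$. If
$f_{\uu,\vv}(\x_i)>0$, then $\ip{\x_i}{\w^*}>r|\ip{\x_i}{\vv}|$, and so
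$i\in S_+(\w)$. Consequently
\[
\uu^T\M_+(\w)\uu\ge F(\uu,\vv)^2 ,
\]
and for $\M_+$ it suffices to show that $F\ge\sqrt{3/8}$ everywhere.

\medskip\noindent\emph{A fixed pair.}
Let $f=f_{\uu,\vv}(\x)$ with $\x$ standard Gaussian. Its law depends only on
the inner products among $\uu,\vv,\w^*$, so we may compute in $\R^3$. There
$z=\ip{\x}{\w^*}/\|\x\|$ is independent of $\|\x\|$ and, by Archimedes'
theorem, uniform on $[-1,1]$. When $z\ge2r$, the second entry of the minimum is
at least $\|\x\|$, so $f=|\ip{\x}{\uu}|$. Using the symmetry $\x\mapsto-\x$,
\[
\E f^2\ge\tfrac12\,\E\big[\ip{\x}{\uu}^2\,1_{|z|\ge2r}\big]
\ge\tfrac12\big(1-\E\|\x\|^2\cdot\PP(|z|<2r)\big)=\tfrac12-3r=0.395 .
\]
Also $\E f^4\le\E\ip{\x}{\uu}^4=3$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we
get $\E e^{-\lambda f^2}\le\exp(-0.395\lambda+\frac32\lambda^2)$ for
$\lambda>0$. Chernoff's bound with $\lambda=1/300$ gives
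\[
\PP\big(F(\uu,\vv)^2\le0.385\big)
\le\exp\big(n(-0.01\lambda+\tfrac32\lambda^2)\big)=e^{-n/60000}.
\]

\medskip\noindent\emph{All pairs.}
Take a $\frac1{500}$-net of the sphere with at most $1001^d\le e^{7d}$ points.
Except with probability $e^{14d-n/60000}\le e^{-\gamma n}$, we have
$F>\sqrt{0.385}>0.62$ at every pair of net points. The minimum, the absolute
value and $\sigma$ are $1$-Lipschitz in each argument, so
\[
|f_{\uu,\vv}(\x)-f_{\uu',\vv'}(\x)|\le|\ip{\x}{\uu-\uu'}|+|\ip{\x}{\vv-\vv'}|.
\]
If $\uu',\vv'$ are the net points nearest to $\uu,\vv$, the triangle inequality
in $\R^n$ now gives
\[
F(\uu,\vv)\ge F(\uu',\vv')-\frac{\|\X\|}{\sqrt n}\cdot\frac{2}{500}
>0.615>\sqrt{3/8}.
\]
This proves the bound on $\M_+$. Replacing every $\x_i$ by $-\x_i$ preserves
$\|\X\|$ and the law of the features, and exchanges $\M_+$ and $\M_-$. The
bound on $\M_-$ therefore costs one more $e^{-\gamma n}$. \qed

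\subsection{Convergence analysis of QSGD (Proof of Theorem \ref{thm2})}
By construction $\E Q_s(\vv)=\vv$. The variance of $\xi_j$ is at most the
fractional part of $z_j$, hence at most $\min(1,z_j)$. Since
$\sum_jz_j\le s\sqrt d$,
\[
\E\|Q_s(\vv)\|^2
=\|\vv\|^2+\frac{\|\vv\|^2}{s^2}\sum_{j=1}^d\operatorname{Var}(\xi_j)
\le(1+\omega)\|\vv\|^2 .
\]
Keep the features and the notation of Section \ref{secsgd}. Let $\HH_k$ be the
average of the $\A_i$ over the samples available to worker $k$. These matrices
are positive semidefinite and their average is $\HH$, so
$\|\HH_k\|\le K\|\HH\|$. The calculation \eqref{moment}, with batch size $m/K$,
gives
\[
\E\|\g_k\|^2\le\Big(\|\HH_k\|+\frac{8dK}{m}\Big)\h^T\HH_k\h
\le KL\,\h^T\HH_k\h .
\]
The update direction $\g=\frac1K\sum_kQ_s(\g_k)$ has mean $\HH\h$ and
independent summands. Thus
\[
\E\|\g\|^2\le\|\HH\h\|^2+\frac{1+\omega}{K^2}\sum_{k=1}^K\E\|\g_k\|^2
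\le\Big(\frac32+(1+\omega)L\Big)\h^T\HH\h\le L_s\,\h^T\HH\h .
\]
Hence \eqref{step} holds with $L_s$ and $\alpha$ in place of $L$ and $\rho$.
The iteration argument of Section \ref{secsgd} used only \eqref{step}, so the
theorem follows. \qed

\end{document}
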